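# Attainable Instance-Dependent Regret Bounds for Stochastic Lipschitz Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Lipschitz bandit, a learner maximizes an unknown Lipschitz function on $\mathcal X\subset[0,1]^d$ from $T$ noisy evaluations. Potfer and Perchet bound the regret by a truncated integral of $\Delta^{-(d+1)}$, where $\Delta$ is the suboptimality gap. We determine, at every horizon and up to a factor $\log^3T$, all attainable regret bounds that depend on the orders of magnitude of the volumes of near-optimal sets. Such a bound is attainable exactly when it satisfies one explicit inequality between pairs of instances. The inequality involves a smaller integral, in which $\Delta^d$ is replaced by the maximum of $\Delta^d$ and the volume of the target level set. One algorithm, with a suitable sampling rule, attains each of these bounds. One tuning sharpens the integrand of Potfer and Perchet on every instance. Another keeps the minimax rate and improves their bound polynomially on a broad class of instances. We also find the optimal trade-off with worst-case regret for every instance, and show that not knowing the volumes costs a factor $\tilde\Theta(T^{d/(4d+6)})$.

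## 1 Introduction

Lipschitz bandits model repeated decisions with a continuous parameter, such as a price, a bid or a hyperparameter. Reward functions differ greatly in difficulty, so one wants guarantees that reflect the function at hand.

At round $t\le T$ the learner plays $x_t\in\mathcal X$ and observes $f(x_t)$ plus noise. Its regret is the expected sum of the gaps $\Delta(x_t)=\max f-f(x_t)$. The worst-case rate is $T^{(d+1)/(d+2)}$ (Kleinberg, 2004; Bubeck et al., 2011), and adaptive algorithms replace $d$ by the zooming dimension $d_z$ (Kleinberg et al., 2008). Potfer and Perchet (2026) refine this to a finite-horizon bound given by a truncated integral of $\Delta^{-(d+1)}$.

Their lower bound covers only gaps above $T^{-1/(d+2)}$, and it can be polynomially smaller than their upper bound. This leaves open whether the integral is the right one and, more generally, which instance-dependent bounds can hold. We answer both questions for bounds based on the volumes of near-optimal sets.

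### 1.1 Contributions

Our main result is a characterization. We define *admissible* bounds by one inequality. Theorem 1 attains every admissible bound up to $\log^3T$. Theorem 3 shows that the regret of every algorithm, maximized over instances with comparable volumes, is admissible up to a constant. Neither theorem assumes any growth condition on $f$.

Theorem 2 gives explicit bounds with a single logarithm. They contain the bound of Potfer and Perchet, with a smaller integrand. When the volumes satisfy a doubling condition, they replace it by an integral that can be polynomially smaller, without knowledge of the volumes.

The characterization also gives the best regret compatible with a prescribed worst-case guarantee (Corollary 1) and the cost of adaptation (Corollary 2). In particular, a polynomial gain on some volume profiles forces a loss on others.

### 1.2 Related work

The closest work is Potfer and Perchet (2026). Their integrals build on Bachoc et al. (2021), and their lower bound builds on the local perturbations of Shekhar and Javidi (2022). We also perturb locally, but we plant a whole prescribed family of level sets. Recent analyses by Feng (2026) and by Ozaki and Liu (2026) keep the zooming and worst-case exponents, respectively. Bull (2015) obtains $\tilde O(\sqrt T)$ regret under a shape condition at finitely many maxima.

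Subsampling to exploit many good arms is standard in many-armed bandits (Wang et al., 2008; Zhu and Nowak, 2020; de Heide et al., 2021; Ji et al., 2026). The last three papers also prove limits on adaptation. Han et al. (2023) observe that large near-optimal sets help random search, and they obtain faster bandit rates for a special class of bounded noises. Sampling from shrinking level sets underlies pure adaptive search (Zabinsky and Smith, 1992), nested sampling (Skilling, 2006) and LIPO (Malherbe and Vayatis, 2017).

The idea of describing all attainable guarantees by pairwise inequalities comes from Lattimore (2015), for finitely many arms, and Hadiji (2019), for unknown smoothness. Here guarantees are indexed by an entire volume profile, which the learner partly discovers while playing.

### 1.3 Setting and preliminaries

Let $\mathcal X\subset[0,1]^d$ be compact with non-empty interior, and let $\mu$ be its uniform probability measure. Distances are in the sup norm, and $B_\infty(x,r)$ is the closed ball. Let $\mathcal F$ be the set of $1$-Lipschitz functions on $\mathcal X$. A known Lipschitz constant $L>1$ is handled by dividing rewards by $L$, which changes only constants.

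Fix $T\ge3$ and put $\ell=\log T$. The noise variables are independent, centered and $1$-sub-Gaussian. In lower bounds they are standard Gaussian. For $f\in\mathcal F$ write $f^\star=\max f$, $\Delta=\Delta_f=f^\star-f$, and
$$R_T(f)=\mathbb E\sum_{t\le T}\Delta(x_t),\qquad \mathcal X_r=\{\Delta\le r\},\qquad V_f(r)=\mu(\mathcal X_r),\qquad \Delta_\epsilon=\max(\Delta,\epsilon).$$
The set of maximizers is $\mathcal X^\star$. The covering number by balls of radius $r$ is $\mathcal M(\cdot,r)$.

**Assumption 1.** There is $\gamma\in(0,1]$ such that $\mu(B_\infty(x,r))\ge\gamma r^d$ for all $x\in\mathcal X$ and $r\le1$.

This is Assumption 3 of Potfer and Perchet imposed for all reward functions at once, since our statements range over $\mathcal F$. It gives $V_f(r)\ge\gamma r^d$ for $r\le1$. After decreasing $\gamma$, every ball of radius $r$ also has measure at most $r^d/\gamma$. Constants $c,C>0$ depend only on $d$ and $\gamma$.

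**The known bound.** Theorem 1 of Potfer and Perchet states that their algorithm satisfies
$$R_T(f)\le C\ell\int_{\mathcal X\setminus\mathcal X^\star}\frac{d\mu}{\max(\Delta,2^{-k})^{d+1}},\qquad\text{where }\ c\,4^{k-2}\mathcal M(\mathcal X_{2^{-k}},2^{2-k})\le T.\tag{1}$$

**Integrals.** For $\epsilon\in(0,1]$ and $v\ge0$ define
$$H_f(\epsilon,v)=\int\frac{d\mu}{\Delta_\epsilon\max(\Delta_\epsilon^d,v)},\qquad I_f(\epsilon)=\int\frac{\Delta\,d\mu}{\Delta_\epsilon^{d+2}}.$$
Two cases of the first integral recur:
$$J_f(\epsilon)=H_f(\epsilon,0),\qquad H_f(\epsilon)=H_f(\epsilon,V_f(\epsilon)).$$
Informally, $J_f(\epsilon)$ is the cost of locating all $\epsilon$-optimal actions, and $H_f(\epsilon)$ is the cost of finding one. Note that $I_f\le J_f$. Finally, set
$$Z_T(f)=\inf_{0<\epsilon\le1}\{T\epsilon+J_f(\epsilon)\},\qquad \Psi_T(f)=\inf_{0<\epsilon\le1}\{T\epsilon+H_f(\epsilon)\}.$$
The quantity $Z_T$ is the balanced form of (1); see Remark 1.

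**Comparing instances.** We say that $f$ and $g$ *agree above $\epsilon$* if
$$V_f(r)\le40V_g(40r)\quad\text{and}\quad V_g(r)\le40V_f(40r)\qquad\text{for all }r\ge\epsilon.$$
The *volume class* $[f]$ consists of the $g\in\mathcal F$ with $V_f(r)\le\kappa V_g(\kappa r)$ and $V_g(r)\le\kappa V_f(\kappa r)$ for all $r>0$. The constant $\kappa=\kappa(d,\gamma)$ is fixed in Appendix C.

## 2 Algorithm and Instance-Dependent Bounds

Our algorithm, *Lazy Zooming* (LAZO), passes random points through increasingly accurate filters. It spends rounds on a cell only when one of these points reaches it.

### 2.1 Discretization

Let $r_k=2^{-k}$. For $k\ge1$, take a maximal subset of $\mathcal X$ with pairwise distances greater than $r_k/2$. Its Voronoi cells, with ties broken in a fixed order, are the *cells of level $k$*. Each has diameter at most $r_k$ and measure at least $\omega_k=\gamma(r_k/4)^d$.

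A *test* of a level-$k$ cell plays $n_k=\lceil6\ell r_k^{-2}\rceil$ independent uniform points of that cell. The average reward defines $\hat f_k(x)$ for all $x$ in the cell. A cell is tested the first time this value is needed, and the value is then stored.

### 2.2 Algorithm

The inputs are $T$, a resolution $h\in[0,1]$, and a *rule* $(\Phi_k)_{k\ge1}$, where $\Phi_k$ is a positive function of $k$ positive numbers. Let $m=\lceil18\ell\rceil$. Draw one i.i.d. sequence $U_1,U_2,\ldots$ from $\mu$, and fix any $y_0\in\mathcal X$.

A point $x$ *passes level $j$* if $\hat f_j(x)\ge b_j-5r_j$, where $b_j$ is set at the end of phase $j$. To *process* $x$ in phase $k$, check levels $1,\ldots,k-1$ in order and reject $x$ at its first failure. If it never fails, *accept* it and evaluate $\hat f_k(x)$.

> **Algorithm 1 (LAZO).** For phases $k=1,2,\ldots$, until $T$ rounds have been played:
>
> 1. Process $U_1,U_2,\ldots$ from the start until $m$ points are accepted. Let $\hat V_k$ be $m$ divided by the number processed.
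> 2. Set $v_k=\omega_k$ if $r_k\ge h$, and $v_k=\Phi_k(\hat V_1,\ldots,\hat V_k)$ otherwise. Continue, if necessary, until $\lceil m/v_k\rceil$ points have been processed.
> 3. Let $y_k$ maximize $\hat f_k$ among the accepted points, and set $b_k=\hat f_k(y_k)$.
>
> **Budget.** A level-$j$ test is *free* if $r_j\ge h$. Otherwise it has *price* $n_jr_j$. If a priced test requested in phase $k$ would bring the total price paid above $Tr_k$, skip it and *commit*: play $y_{k-1}$ in all remaining rounds.

Step 1 ends almost surely, because the points sharing all cells of $y_{k-1}$ at levels below $k$ are accepted, and they almost surely form a set of positive measure.

Call $(\hat V_1,\ldots,\hat V_k)$ *plausible for $f$* if $V_f(r_i)/3\le\hat V_i\le2V_f(20r_i)$ for all $i\le k$.

**Lemma 1.** Let $h,\epsilon>0$ and $\mathcal L=\{k\ge1:\epsilon\le r_k<h\}$. Suppose that for each $k\in\mathcal L$ there is $u_k>0$ such that $u_k\le\Phi_k\le V_f(r_k)$ on all inputs plausible for $f$. Then
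$$R_T(f)\le C\Bigg[\ell I_f(h)+T\epsilon+\ell\sum_{j\in\mathcal L}\ \max_{k\in\mathcal L,\,k\ge j}\frac{V_f(21r_j)}{r_j\max(r_j^d,u_k/\ell)}+\frac1T\Bigg].$$

*Proof insight.* The number of level-$j$ tests is limited both by the number of near-optimal cells and by the number of random points that reach them. The budget controls later phases, in which the rule may be wrong. The full proof is in Appendix B.1.

### 2.3 Integral bounds

**Definition 1.** A map $\Gamma:\mathcal F\to[0,\infty)$ is *admissible* if, for every $\epsilon\in(0,1]$ and all $f,g$ that agree above $\epsilon$,
$$\Gamma(g)\le T\epsilon\quad\Longrightarrow\quad\Gamma(f)\ge H_g(\epsilon).\tag{2}$$

A learner that promises regret below $T\epsilon$ on $g$ must search for an $\epsilon$-optimal action of $g$. Condition (2) says that it pays for this search on every instance that looks like $g$ at coarser scales.

**Theorem 1.** For every admissible $\Gamma$ there is a rule with which LAZO satisfies
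$$R_T(f)\le C\ell^3\,\Gamma(f)\qquad\text{for all }f\in\mathcal F.$$

*Proof insight.* In phase $k$, the rule considers all instances that are plausible and were promised regret at most $Tr_k$. It returns the smallest of their target volumes. By (2), this search is affordable on the true instance. See Appendix B.3.

A simple rule gives explicit bounds with fewer logarithms. Let $k_T$ be the least $k\ge1$ with $n_k\mathcal M(\mathcal X_{r_k},r_k)\ge T$, and put $\epsilon_T=r_{k_T}$.

**Theorem 2.** For every $f\in\mathcal F$, LAZO satisfies the following bounds.

**(a)** If $h\le\epsilon_T$, in particular if $h=0$, then for any rule
$$R_T(f)\le C\ell\int\frac{\Delta\,d\mu}{\max(\Delta,\epsilon_T)^{d+2}}+\frac CT.$$

**(b)** If $h>0$, then for any rule $R_T(f)\le C(\ell h^{-(d+1)}+Th)$.

**(c)** Let $h>0$, $K\ge1$ and $\Phi_k=\hat V_k/(2K)$. For every $\epsilon\in(0,1]$ such that $V_f(20r)\le KV_f(r)$ for $\epsilon\le r<h$,
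$$R_T(f)\le C\Bigg[\ell I_f(h)+T\epsilon+\ell\int\frac{d\mu}{\Delta_\epsilon\max\big(\Delta_\epsilon^d,\ V_f(\epsilon)/(K\ell)\big)}\Bigg].$$

The proof is in Appendix B.4. By minimality, $k_T$ satisfies the constraint in (1). The integrand in (a) is that of (1) multiplied by $\min(1,\Delta/\epsilon_T)$. So (a) strengthens (1), apart from the $O(1/T)$ contribution of the failure event.

Call $f$ *$K$-doubling* if $V_f(20r)\le KV_f(r)$ for all $r>0$. Concave functions on a convex domain are $20^d$-doubling. By a covering argument, $f$ is also doubling when $\Delta$ is comparable to a power of the distance to any closed subset of $\mathcal X$. The scale $\epsilon$ in (c) is not an input, so every $K$-doubling $f$ satisfies
$$R_T(f)\le C\big[\ell I_f(h)+K\ell^2\Psi_T(f)\big].\tag{3}$$
The *default tuning* is the rule in (c) with $K=\ell$ and $h=T^{-1/(d+2)}$. By (b), its regret is at most $C\ell T^{(d+1)/(d+2)}$ on all of $\mathcal F$.

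**Remark 1.** Appendix B.4 also proves three facts that relate these results to (1).

- We have $cJ_f(\epsilon_T)\le Z_T(f)\le C\ell J_f(\epsilon_T)$. When $\mu(\mathcal X^\star)=0$, $J_f(\epsilon_T)$ is the integral in (1) with $k=k_T$.
- The bound $CZ_T$ is admissible, so it is one case of Theorem 1.
- On each fixed doubling instance, the default tuning satisfies (1), up to the term $C/T$, for all large $T$.

### 2.4 Matching lower bounds

No lower bound can hold for all algorithms at a single $f$, since an algorithm may always play a maximizer of that $f$. We therefore consider
$$\bar R_T(f)=\sup_{g\in[f]}R_T(g).$$

**Theorem 3.** There is $C_1=C_1(d,\gamma)$ such that $C_1\bar R_T$ is admissible for every algorithm.

*Proof insight.* We build one instance in $[f]$ and many alternatives in $[g]$. Each alternative hides the top level sets of $g$ in a different group of balls. The groups are disjoint across all scales, so the costs of ruling them out add up to $H_g(\epsilon)$. See Appendix C.

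Theorems 1 and 3 give the characterization. Suppose a proposed bound $\Gamma$ changes by at most a constant factor on each volume class. If some algorithm attains $\Gamma$, then a constant multiple of $\Gamma$ is admissible, because increasing a bound preserves (2). Conversely, if $\Gamma$ is admissible, LAZO attains $C\ell^3\Gamma$. Moreover, for any algorithm, some rule makes the regret of LAZO at most $C\ell^3$ times that algorithm's $\bar R_T(f)$, for all $f$ simultaneously.

The following corollaries are proved in Appendix D.

**Corollary 1.** Let $f\in\mathcal F$ and $C\ell^{1/(d+2)}T^{(d+1)/(d+2)}\le W\le T$. Among algorithms with regret at most $W$ on all of $\mathcal F$,
$$c\big[\Psi_T(f)+J_f(W/T)\big]\ \le\ \inf\bar R_T(f)\ \le\ C\ell^2\big[\Psi_T(f)+J_f(W/T)\big].$$

Taking $W=T$ shows that $\Psi_T(f)$ is the minimax regret on $[f]$, up to $\ell^2$. By (3), one rule with $h\asymp W/T$ attains the right-hand side, up to a factor $K$, on all $K$-doubling instances at once.

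**Corollary 2.** Let $\Lambda\ge1$.

**(a)** If $\Gamma$ is admissible and $\Gamma\le\Lambda Z_T$ on $\mathcal F$, then $\Gamma\ge cZ_T/\Lambda$ on $\mathcal F$.

**(b)** The bound $\Lambda\Psi_T$ is admissible if $\Lambda\ge CT^{d/(4d+6)}$, and only if $\Lambda\ge cT^{d/(4d+6)}$.

By (a), gaining a factor over $Z_T$ on one volume class costs a comparable factor on another. The polynomial gains in Theorem 2(c) therefore require some condition on the instance. By (b), the best uniform ratio to a learner that knows $V_f$ is $\tilde\Theta(T^{d/(4d+6)})$.

### 2.5 Asymptotic bounds

Power laws illustrate the size of the gain. Suppose $V_f(r)\asymp r^\beta$ on $(0,1]$, with $0<\beta\le d$. Then $d_z=d-\beta$, and $Z_T(f)$ has the zooming order $T^{(d_z+1)/(d_z+2)}$.

**Corollary 3.** On such an instance, the default tuning has regret $\tilde O(T^\alpha)$, where
$$\alpha=\max\Big\{\frac{d_z+1}{d+2},\ \frac{d_e+1}{d_e+2}\Big\},\qquad d_e=\frac{d_z(d-1-d_z)_+}{d}.$$
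Every algorithm with worst-case regret $\tilde O(T^{(d+1)/(d+2)})$ has $\bar R_T(f)=\tilde\Omega(T^\alpha)$.

The exponent $\alpha$ is strictly below the zooming exponent whenever $0<d_z<d$. For a quadratic maximum and $d\ge2$, it is $\frac{d+2}{d+6}$ instead of $\frac{d+2}{d+4}$. Classical zooming lower bounds do not apply, because they constrain near-optimal sets only from above.

## 3 Conclusion

Condition (2) describes, up to logarithms, all volume-based regret guarantees for Lipschitz bandits. The balanced truncated integral is one solution. Other solutions are polynomially smaller on many doubling instances, and LAZO reaches them while keeping the minimax rate.

We have not determined the exact logarithmic factors, and the general rule of Theorem 1 is not claimed to be computationally efficient. Volume classes also do not distinguish a plateau of maximizers from a slightly larger near-optimal region. Theorem 2(a) exploits that distinction, and a converse sensitive to it remains open.

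## References

- Bachoc, F., Cesari, T., Gerchinovitz, S. (2021). Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. *NeurIPS*.
- Bubeck, S., Munos, R., Stoltz, G., Szepesvári, C. (2011). X-armed bandits. *JMLR*.
- Bull, A. (2015). Adaptive-treed bandits. *Bernoulli*.
- de Heide, R., Cheshire, J., Ménard, P., Carpentier, A. (2021). Bandits with many optimal arms. *NeurIPS*.
- Feng, Y. (2026). Dimension-adaptive batched Lipschitz narrowing without knowing the zooming dimension. arXiv:2609.05214.
- Hadiji, H. (2019). Polynomial cost of adaptation for X-armed bandits. *NeurIPS*.
- Han, C., Feng, Y., Wang, T. (2023). From random search to bandit learning in metric measure spaces. arXiv:2305.11509.
- Ji, K., Di, Q., Zhao, Q., Zhao, H., Gu, Q. (2026). Bandits with multiple optimal arms: minimax regret and non-adaptivity. arXiv:2609.38659.
- Kleinberg, R. (2004). Nearly tight bounds for the continuum-armed bandit problem. *NeurIPS*.
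- Kleinberg, R., Slivkins, A., Upfal, E. (2008). Multi-armed bandits in metric spaces. *STOC*.
- Lattimore, T. (2015). The Pareto regret frontier for bandits. *NeurIPS*.
- Malherbe, C., Vayatis, N. (2017). Global optimization of Lipschitz functions. *ICML*.
- Ozaki, Y., Liu, C. (2026). Cumulative regret analysis of the Piyavskii–Shubert algorithm in Lipschitz bandits. arXiv:2611.40477.
- Potfer, M., Perchet, V. (2026). Instance-dependent stochastic Lipschitz bandit. arXiv:2605.29748.
- Shekhar, S., Javidi, T. (2022). Instance dependent regret analysis of kernelized bandits. *ICML*.
- Skilling, J. (2006). Nested sampling for general Bayesian computation. *Bayesian Analysis*.
- Wang, Y., Audibert, J.-Y., Munos, R. (2008). Algorithms for infinitely many-armed bandits. *NeurIPS*.
- Zabinsky, Z., Smith, R. (1992). Pure adaptive search in global optimization. *Mathematical Programming*.
- Zhu, Y., Nowak, R. (2020). On regret with multiple best arms. *NeurIPS*.

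## Appendix Overview

Appendix A defines the good event and analyzes the filters. Appendix B proves Lemma 1, Theorems 1 and 2, and Remark 1. Appendix C proves Theorem 3. Appendix D proves the corollaries. We write $V=V_f$ when the instance is clear.

## A Concentration lemmas and elimination analysis

Let $\tau(r)$ be the index of the $m$-th term of $(U_i)$ in $\mathcal X_r$. Every completed phase runs a new test, so only phases $k\le T$ matter. Let $\mathcal E$ be the event on which the following hold.

- **(E1)** Every completed level-$j$ test has average noise at most $r_j$ in absolute value.
- **(E2)** For all $k\le T$, $\tau(r_k)\le3m/V(r_k)$ and $\tau(20r_k)\ge m/(2V(20r_k))$.
- **(E3)** For all $k\le T$, one of the first $\lceil m/V(r_k)\rceil$ points lies in $\mathcal X_{r_k}$.

**Lemma 2.** $\mathbb P(\mathcal E^c)\le5T^{-2}$.

*Proof.* There are at most $T$ tests. Given the past, each violates (E1) with probability at most $2e^{-n_jr_j^2/2}\le2T^{-3}$.

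By Chernoff's bounds, a binomial variable with mean at least $2m$ is below $m$ with probability at most $e^{-m/4}$. One with mean at most $m/2$ reaches $m$ with probability at most $e^{-m/6}$. These give (E2) for a fixed $k$, and (E3) fails for that $k$ with probability at most $e^{-m}$. Each of these three probabilities is at most $T^{-3}$. A union bound concludes. ∎

**Lemma 3.** On $\mathcal E$:

1. A point of $\mathcal X_{r_j}$ never fails at a level $i\le j$.
2. If phase $j$ is completed and $v_j\le V(r_j)$, every point that passes level $j$ lies in $\mathcal X_{10r_j}$.
3. If $k=1$ or $v_{k-1}\le V(r_{k-1})$, then $V(r_k)/3\le\hat V_k\le2V(20r_k)$ whenever $\hat V_k$ is computed.

*Proof.* By (E1) and the diameter bound, $|\hat f_j-f|\le2r_j$ on tested cells. Hence $b_j\le f^\star+2r_j$. A point of $\mathcal X_{r_j}$ has $\hat f_j\ge f^\star-3r_j\ge b_j-5r_j$. The same applies at coarser levels, which proves part 1.

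In part 2, phase $j$ processes a point of $\mathcal X_{r_j}$ by (E3), and accepts it by part 1. So $b_j\ge f^\star-3r_j$. A point that passes level $j$ then has $f\ge b_j-7r_j\ge f^\star-10r_j$.

In part 3, phase $k$ accepts all processed points of $\mathcal X_{r_k}$ and none outside $\mathcal X_{20r_k}$. Step 1 therefore processes between $\tau(20r_k)$ and $\tau(r_k)$ points. Apply (E2). ∎

## B Regret derivation

### B.1 Proof of Lemma 1

Replacing $\epsilon$ by $\min(\epsilon,h)$, we may assume $\epsilon\le h$. Let $q\ge0$ be the largest index with $r_q\ge\epsilon$, so that $r_q<2\epsilon$. Since $\Delta\le1$, the event $\mathcal E^c$ contributes at most $5/T$. We work on $\mathcal E$.

We have $\omega_k\le V(r_k)$. By induction, Lemma 3 and the hypothesis on the rule show that, in all phases $k\le q$, the estimates are plausible and $v_k\le V(r_k)$. Consequently, in any phase:

- A test at level $j\le q$ is requested only by a point of $\mathcal X_{20r_j}$, and its cell lies in $\mathcal X_{21r_j}$.
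- A test at level $j>q$ plays in $\mathcal X_{11r_q}$. So does a commitment in a phase $k>q$.

Rounds of the second kind cost at most $11Tr_q$ in total.

**Free tests.** Draw in advance the points that each cell would play if tested. For a level-$j$ cell $Q$, their expected total gap is at most $(n_j/\omega_j)\int_Q\Delta\,d\mu$. Summing over all cells in $\mathcal X_{21r_j}$ and all free levels gives at most
$$C\ell\int\Delta\sum_{j:\,r_j\ge\max(h,\Delta/21)}r_j^{-(d+2)}\,d\mu\le C\ell I_f(h).$$

**Priced tests and early commitment.** Let $P$ be the total price of tests requested in phases $k\le q$, including a skipped or unfinished test. By the budget, the total price paid during the whole run is at most $\max(P,Tr_q)$. A priced test at a level $j\le q$ has regret at most $21$ times its price. A commitment in a phase $k\le q$ costs at most $20Tr_k$, and it occurs only if $P>Tr_k$. Together these rounds cost at most $41P+21Tr_q$.

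It remains to bound $P$. Phase $k\in\mathcal L$ processes at most $3m/u_k$ points, by (E2) and $u_k\le v_k$, $u_k\le V(r_k)$. Fix $j\in\mathcal L$ and put
$$N_j=\max_{k\in\mathcal L,\,k\ge j}3m/u_k.$$
Over all phases, each $U_i$ requests at most one level-$j$ test. So the number of level-$j$ tests counted in $P$ is at most
$$\min\Big\{\#\{i\le N_j:U_i\in\mathcal X_{20r_j}\},\ \frac{V(21r_j)}{\omega_j}\Big\}.$$
The expectation of this minimum is at most $V(21r_j)\min(N_j,1/\omega_j)$. Each such test has price at most $7\ell/r_j$. Summing over $j\in\mathcal L$ proves the lemma. ∎

### B.2 Properties of the integrals

**Lemma 4.** Let $\epsilon\in(0,1]$, $v\ge0$ and $a\ge1$.

1. $\displaystyle\sum_{j\ge1:\,r_j\ge\epsilon}\frac{V_f(21r_j)}{r_j\max(r_j^d,v)}\le CH_f(\epsilon,v)$.
2. If $V_g(r)\le aV_f(ar)$ for all $r\ge\epsilon$, then $H_g(\epsilon,v)\le a^{d+2}H_f(\epsilon,v)$.
3. $H_f(\epsilon)$ and $J_f(\epsilon)$ are non-increasing, and $\gamma/\epsilon\le H_f(\epsilon)\le J_f(\epsilon)\le\epsilon^{-(d+1)}$. Also $H_f(\epsilon,v/a)\le aH_f(\epsilon,v)$ and $J_f(\epsilon/a)\le a^{d+1}J_f(\epsilon)$.
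4. Every admissible $\Gamma$ satisfies $\Gamma(f)\ge\Psi_T(f)/2\ge\sqrt{\gamma T}$.

*Proof.* Let $\chi(s)=1/(s\max(s^d,v))$. This function decreases to zero, with $\chi(2s)\le\chi(s)/2$ and $\chi(s/a)\le a^{d+1}\chi(s)$.

The sum in part 1 is at most $\int\sum_{r_j\ge\Delta_\epsilon/21}\chi(r_j)\,d\mu\le2\int\chi(\Delta_\epsilon/21)\,d\mu$.

For part 2, Fubini's theorem gives
$$H_g(\epsilon,v)=\int_\epsilon^\infty V_g(s)|\chi'(s)|\,ds\le a\int_\epsilon^\infty V_f(as)|\chi'(s)|\,ds=a\int\chi\big(\max(\Delta_f/a,\epsilon)\big)\,d\mu,$$
and the last expression is at most $a^{d+2}H_f(\epsilon,v)$.

The lower bound in part 3 follows by integrating over $\mathcal X_\epsilon$ and using $V_f(\epsilon)\ge\gamma\epsilon^d$. The other claims hold pointwise for the integrands.

For part 4, part 3 gives $2\sqrt{\gamma T}\le\Psi_T(f)\le T+1$. Apply (2) with $g=f$ and $\epsilon=\Psi_T(f)/(2T)$. Either $\Gamma(f)>T\epsilon$, or $\Gamma(f)\ge H_f(\epsilon)\ge\Psi_T(f)-T\epsilon$. Both give the claim. ∎

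### B.3 Proof of Theorem 1

Take $h=1$ and
$$\Phi_k(\hat V_1,\ldots,\hat V_k)=\inf\big\{V_g(r_k):\ g\in\mathcal F,\ \text{the inputs are plausible for }g,\ \Gamma(g)\le Tr_k\big\},$$
with $\inf\emptyset=1$. This value is at least $\gamma r_k^d$.

If the inputs are plausible for both $f$ and $g$, then $f$ and $g$ agree above $r_k$. Indeed, for $r\in[r_k,1/2]$ choose $i\le k$ with $r\le r_i<2r$. Then $V_g(r)\le3\hat V_i\le6V_f(40r)$. For $r>1/2$ we have $V_f(40r)=1$. The other direction is symmetric.

Fix $f$ and set $\epsilon=\Gamma(f)/T$. By Lemma 4(4), the set $\mathcal L$ of Lemma 1 has at most $C\ell$ elements. For $k\in\mathcal L$ define
$$u_k=\inf\{V_g(r_k):\ g\text{ agrees with }f\text{ above }r_k,\ \Gamma(g)\le Tr_k\}>0.$$
On inputs plausible for $f$, the function $f$ belongs to the set defining $\Phi_k$. Hence $u_k\le\Phi_k\le V_f(r_k)$.

For each $g$ in the definition of $u_k$, Lemma 4(2) and (2) give
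$$H_f(r_k,V_g(r_k))\le CH_g(r_k)\le C\Gamma(f).$$
By continuity in the second argument, $H_f(r_k,u_k)\le C\Gamma(f)$.

Now apply Lemma 1, replace its maximum over $k$ by a sum, and use Lemma 4(1) and 4(3):
$$R_T(f)\le C\Big[\ell+\Gamma(f)+\ell^2\sum_{k\in\mathcal L}H_f(r_k,u_k)\Big]\le C\ell^3\Gamma(f).\qquad∎$$

### B.4 Proof of Theorem 2 and Remark 1

**Part (a).** Let $M=\mathcal M(\mathcal X_{\epsilon_T},\epsilon_T)$. At least $M$ cells of level $k_T$ meet $\mathcal X_{\epsilon_T}$, and all such cells lie in $\mathcal X_{2\epsilon_T}$. Fix $\min(M,T)$ of them. With probability at least $1-Te^{-m}$, each contains one of the first $\lceil m/\omega_{k_T}\rceil$ points.

On $\mathcal E$, none of these points is rejected in phase $k_T$, by Lemma 3(1). Completing that phase therefore takes at least $n_{k_T}\min(M,T)\ge T$ rounds. So all rounds belong to free tests at levels $j\le k_T$. The free-test estimate of Appendix B.1, restricted to these levels, gives $C\ell I_f(\epsilon_T)$. The exceptional events add $C/T$.

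**Part (b).** Apply Lemma 1 with $\epsilon=h$, for which $\mathcal L$ is empty.

**Part (c).** For $k\in\mathcal L$ and plausible inputs,
$$\frac{V(\epsilon)}{6K}\le\frac{\hat V_k}{2K}\le\frac{V(20r_k)}K\le V(r_k).$$
Apply Lemma 1 with $u_k=V(\epsilon)/(6K)$, and then Lemma 4(1) and 4(3). The term $1/T$ is absorbed because the integral is at least $\gamma$. ∎

**Remark 1, first claim.** The cell count in part (a) gives $M\le V(2\epsilon_T)/\omega_{k_T}$. Therefore
$$T\epsilon_T\le n_{k_T}M\epsilon_T\le C\ell J_f(\epsilon_T),\tag{4}$$
which bounds $Z_T(f)$ from above.

Conversely, minimality of $k_T$ gives $V(r_{k-1})\le CTr_k^{d+2}$ for $1\le k\le k_T$. For $\epsilon>\epsilon_T$, a dyadic decomposition of $\mathcal X_\epsilon$ yields
$$J_f(\epsilon_T)\le J_f(\epsilon)+\sum_{1\le k\le k_T:\ r_k\le\epsilon}\frac{V(r_{k-1})}{r_k^{d+1}}\le J_f(\epsilon)+CT\epsilon.$$
For $\epsilon\le\epsilon_T$, use monotonicity of $J_f$.

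**Second claim.** By monotonicity, $Z_T(g)\ge\min(T\epsilon,J_g(\epsilon))$ for every $g$ and $\epsilon$. So $2Z_T(g)\le T\epsilon$ implies $J_g(\epsilon)\le T\epsilon$. If $f$ agrees with $g$ above $\epsilon$, Lemma 4(2) then gives
$$Z_T(f)\ge\min(T\epsilon,J_f(\epsilon))\ge cJ_g(\epsilon)\ge cH_g(\epsilon).$$

**Third claim.** If $h\le\epsilon_T$, use part (a). When $\mu(\mathcal X^\star)>0$, this case holds for all large $T$, because $n_k\mathcal M(\mathcal X_{r_k},r_k)\ge\gamma\ell V(0)r_k^{-(d+2)}$. In the remaining case, $\mu(\mathcal X^\star)=0$ and $\epsilon_T<h$. Once $\ell$ exceeds the doubling constant, part (c) with $\epsilon=\epsilon_T$ and (4) give $R_T(f)\le C\ell J_f(\epsilon_T)$. ∎

## C Proof of Theorem 3

Let $f$ and $g$ agree above $\epsilon\in(0,1]$. We show that, for a small $\eta=\eta(d,\gamma)\le1/16$,
$$\bar R_T(g)\le\eta T\epsilon/4\quad\Longrightarrow\quad\bar R_T(f)\ge H_g(\epsilon).\tag{5}$$
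The theorem follows with $C_1=4/\eta$. In this appendix, $c$ and $C$ do not depend on $\eta$, and $\kappa$ is chosen after $\eta$. The notation $\Delta_\epsilon$ refers to $f$.

### C.1 Disjoint balls at all scales

The function $w=\eta\Delta_\epsilon$ is $\eta$-Lipschitz. Choose a maximal set $S\subset\mathcal X$ such that $\|z-z'\|>4w(z)+4w(z')$ for distinct $z,z'\in S$. It is finite, and the sets $O_z=\mathcal X\cap B_\infty(z,4w(z))$ are disjoint.

For $i\ge0$ put $s_i=2^i\epsilon$ and $S_i=\{z\in S:s_i\le\Delta_\epsilon(z)<2s_i\}$. Then
$$w\le\tfrac54w(z)<\tfrac52\eta s_i\qquad\text{on }O_z,\ z\in S_i.\tag{6}$$

By maximality, each $x\in\mathcal X$ can be assigned to some $z\in S$ with $\|x-z\|\le4w(x)+4w(z)$. Then $|w(x)-w(z)|\le(w(x)+w(z))/4$. Hence $3/5\le w(x)/w(z)\le5/3$ and $\|x-z\|\le11w(z)$.

The points assigned to $z\in S_i$ therefore have total measure at most $C\eta^ds_i^d$, and they satisfy $\Delta_\epsilon\ge3s_i/5$. Points with $\Delta_f\le\epsilon$ are assigned to $S_0$. Let
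$$p_i=\lceil V_g(\epsilon)/s_i^d\rceil\le2\max(s_i^d,V_g(\epsilon))/s_i^d.$$
Together with Lemma 4(2), these facts give
$$V_f(\epsilon)\le C\eta^d\epsilon^d|S_0|,\qquad H_g(\epsilon)\le CH_f(\epsilon,V_g(\epsilon))\le C\eta^d\sum_i\frac{|S_i|}{s_ip_i}.\tag{7}$$

### C.2 Planting a volume profile

**Lemma 5.** There is $\kappa=\kappa(d,\gamma,\eta)$ with the following property. Let $\psi\in\{f,g\}$, and let $G\subset S_i$ have $\lceil V_\psi(\epsilon)/s_i^d\rceil$ elements. Let $D$ be $1$-Lipschitz with $w/3\le D\le2w$. Then there is a $1$-Lipschitz function $D_G$ such that

- $0\le D_G\le D$ and $\min D_G=0$;
- $D_G=D$ outside $O_G=\bigcup_{z\in G}O_z$;
- $-D_G\in[\psi]$.

*Proof.* Write $s=s_i\le1$ and $G=\{z_1,z_2,\ldots\}$. For $u\in[0,\epsilon]$ define
$$p(u)=\max\{1,\lceil V_\psi(u)/s^d\rceil\},\qquad t(u)=\min\{s,V_\psi(u)^{1/d}\},\qquad E_u=\bigcup_{a\le p(u)}B_\infty(z_a,\eta t(u)).$$
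The sets $E_u$ increase with $u$. Their balls are disjoint, and $V_\psi(u)\le p(u)t(u)^d\le2V_\psi(u)$. Set
$$\phi(x)=\inf_{0\le u\le\epsilon}\{\eta u+\operatorname{dist}(x,E_u)\},\qquad D_G=\min(D,\phi).$$
The function $D_G$ is non-negative, $1$-Lipschitz, and zero at $z_1$.

*Support.* Let $x\notin O_G$, and let $z$ be its nearest point in $G$. Then $\phi(x)\ge\|x-z\|-w(z)$, while $D(x)\le2w(z)+\|x-z\|/8$. Since $\|x-z\|>4w(z)$, we get $\phi(x)>D(x)$.

*Volumes from below.* For $0<u\le\epsilon$, the set $\{D_G\le\eta u\}$ contains $E_u\cap\mathcal X$, which has measure at least $\gamma\eta^dV_\psi(u)$. For $u\ge\epsilon$, the set $\{D_G\le80\eta u\}$ contains $\{\Delta_f\le40u\}$, which has measure at least $V_\psi(u)/40$.

*Volumes from above.* Suppose $D_G(x)<\eta u$. If $D_G(x)=D(x)$, then $\Delta_\epsilon(x)<3u$. By (6), the same holds if $x\in O_G$ and $u\ge s$. The set $\{\Delta_\epsilon<3u\}$ is empty unless $3u>\epsilon$, so its measure is at most $40V_\psi(120u)$.

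In the remaining case, $u<s$ and $\phi(x)<\eta u$. Then $x$ is within distance $\eta u$ of $E_{u'}$, where $u'=\min(u,\epsilon)$. Such points have measure at most
$$Cp(u')\big(t(u')^d+u^d\big)\le C\big(V_\psi(u)+u^d+V_\psi(u)u^d/s^d\big)\le CV_\psi(u).$$

Thus, for all $u>0$,
$$\mu(D_G\le80\eta u)\ge c\eta^dV_\psi(u),\qquad \mu(D_G<\eta u)\le CV_\psi(120u).$$
Since $D_G$ is the gap function of $-D_G$, this proves $-D_G\in[\psi]$ for large enough $\kappa$. ∎

### C.3 The instances

By (7) and $V_f(\epsilon)\ge\gamma\epsilon^d$, for small $\eta$ there is $G_0\subset S_0$ with
$$|G_0|=\lceil V_f(\epsilon)/\epsilon^d\rceil\le|S_0|/2.$$
Apply Lemma 5 to $\psi=f$, $G_0$ and $D=w$. Call the result $D_0$, and set $f_0=-D_0\in[f]$.

The function $D_1=D_0+\eta\epsilon$ satisfies $w/3\le D_1\le2w$. The upper bound holds because $D_0\le w$ and $\eta\epsilon\le w$. The lower bound is clear outside $O_{G_0}$, and follows from (6) inside it.

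Split each $S_i\setminus G_0$ into groups of $p_i$ points, discarding the remainder. For such a group $G\subset S_i$, put $s_G=s_i$. Apply Lemma 5 to $\psi=g$, $G$ and $D=D_1$, and set $f_G=\eta\epsilon-D_G$. Then:

- $f_G\in[g]$;
- outside $O_G$, $f_G=f_0$ and the gap of $f_G$ is at least $\eta\epsilon$;
- on $O_G$, $0\le f_G-f_0\le2w$ and the gap of $f_0$ equals $w$.

By (7),
$$\sum_G\frac1{s_G}\ge\sum_i\frac1{s_i}\Big(\frac{|S_i|}{2p_i}-1\Big)\ge c\eta^{-d}H_g(\epsilon)-\frac2\epsilon.\tag{8}$$

### C.4 Change of measure

Assume $\bar R_T(g)\le\eta T\epsilon/4$. Let $\mathbb P_0$ and $\mathbb P_G$ be the laws of the history under $f_0$ and $f_G$. Let $N_G$ count the plays in $O_G$, and put
$$\rho_G=\mathbb E_0\sum_{t\le T}w(x_t)\mathbf 1\{x_t\in O_G\}.$$
Disjointness gives $\sum_G\rho_G\le R_T(f_0)$.

The regret assumption forces $\mathbb E_GN_G\ge3T/4$ for every group. On the other hand, $\mathbb E_0N_G\le T/4$ for all but at most three groups. For each of the other groups, the total variation between $\mathbb P_0$ and $\mathbb P_G$ is at least $1/2$. Pinsker's inequality, the chain rule for relative entropy, and (6) give
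$$\tfrac12\le\mathrm{KL}(\mathbb P_0,\mathbb P_G)=\tfrac12\,\mathbb E_0\sum_{t\le T}(f_G-f_0)^2(x_t)\le5\eta s_G\rho_G.$$
Hence $\rho_G\ge1/s_G$. Summing, and using (8) and $H_g(\epsilon)\ge\gamma/\epsilon$,
$$R_T(f_0)\ge c\eta^{-d}H_g(\epsilon)-\frac5\epsilon\ge\Big(c\eta^{-d}-\frac5\gamma\Big)H_g(\epsilon).$$
For small enough $\eta$ this proves (5). ∎

## D Accompanying results

We use one family of perturbations. Given $f$, a maximizer $x^\star$ and $\epsilon\in(0,1]$, define
$$f^\epsilon(x)=-\min\{\Delta_f(x)+2\epsilon,\ \|x-x^\star\|\}.$$
Its gap lies between $\Delta_f$ and $\Delta_f+2\epsilon$, so it agrees with $f$ above $\epsilon$. Its $\epsilon$-optimal set is $\mathcal X\cap B_\infty(x^\star,\epsilon)$, which has measure at most $\epsilon^d/\gamma$. Hence $H_{f^\epsilon}(\epsilon)\ge c_0J_f(\epsilon)$ with $c_0=\gamma3^{-(d+1)}$. Every admissible $\Gamma$ therefore satisfies
$$\Gamma(f^\epsilon)\le T\epsilon\quad\Longrightarrow\quad\Gamma(f)\ge c_0J_f(\epsilon).\tag{9}$$
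Also, $\int\max(\|x-x^\star\|,T^{-1/2})^{-(d+1)}d\mu\le C\sqrt T$. Evaluating the infimum in $Z_T$ at $T^{-1/2}$ gives, for some $C_0\ge1$,
$$\Psi_T(f^\epsilon)\le Z_T(f^\epsilon)\le J_f(\epsilon)+C_0\sqrt T.\tag{10}$$

**Proof of Corollary 1.** For the lower bound, let $\Gamma=C_1\bar R_T$. Theorem 3 and Lemma 4(4) give $\Gamma(f)\ge\Psi_T(f)/2$. Put $\epsilon=C_1W/T$. If $\epsilon\le1$, then (9) and Lemma 4(3) give $\Gamma(f)\ge cJ_f(W/T)$. Otherwise $J_f(W/T)\le C\le C'\Psi_T(f)$.

For the upper bound, take $h=cW/T$ with $c$ small. By Theorem 2(b), the worst-case regret is at most $W$ for any rule. Fix $\epsilon\in(0,1]$ and use the constant rule $\Phi_k=V_f(\epsilon)/\kappa$. For $g\in[f]$, this value is at most $V_g(r_k)$ whenever $r_k\ge\kappa\epsilon$. Lemma 1 at scale $\kappa\epsilon$ and Lemma 4 give
$$R_T(g)\le C\big[\ell J_f(W/T)+T\epsilon+\ell^2H_f(\epsilon)\big].$$
Optimizing over $\epsilon$ concludes. ∎

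**Proof of Corollary 2(a).** Write $Z=Z_T(f)$. If $Z\le4C_0\Lambda\sqrt T$, use Lemma 4(4). Otherwise choose $\epsilon$ with $J_f(\epsilon)=Z/(4\Lambda)$. This is possible because $J_f$ is continuous, equals $1$ at $1$, and diverges at $0$.

The definition of $Z$ gives $T\epsilon\ge3Z/4$, while (10) gives $\Gamma(f^\epsilon)\le Z/2$. By (9), $\Gamma(f)\ge c_0Z/(4\Lambda)$. ∎

**Proof of Corollary 2(b).** Let $\Lambda\ge2$ and $\Lambda\Psi_T(g)\le T\epsilon$. Since $\Psi_T(g)\ge\min(T\epsilon,H_g(\epsilon))$,
$$H_g(\epsilon)\le\min\{T\epsilon/\Lambda,\ \epsilon^{-(d+1)}\}\le(T/\Lambda)^{(d+1)/(d+2)}.$$
For $\Lambda\ge CT^{d/(4d+6)}$, this is at most $\Lambda\sqrt{\gamma T}\le\Lambda\Psi_T(f)$ for every $f$. So (2) holds.

Conversely, suppose $\Lambda\Psi_T$ is admissible. Take $f$ constant, so that $\Psi_T(f)\le2\sqrt T$ and $J_f(\epsilon)=\epsilon^{-(d+1)}$. Choose $\epsilon$ with $c_0J_f(\epsilon)=3\Lambda\sqrt T$. The conclusion of (9) then fails, so (10) gives
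$$T\epsilon<\Lambda\Psi_T(f^\epsilon)\le C\Lambda^2\sqrt T.$$
Substituting the value of $\epsilon$ yields $\Lambda^{2d+3}\ge cT^{d/2}$. ∎

**Proof of Corollary 3.** Here constants may depend on $f$. A dyadic decomposition gives $J_f(h)\asymp h^{-(d_z+1)}$. It also shows that, up to a logarithm, $H_f(\epsilon)$ has the order of
$$\max_{\epsilon\le r\le1}\frac{r^{\beta-1}}{\max(r^d,\epsilon^\beta)}.$$
The maximum is attained at $r=\epsilon$ or at $r=\epsilon^{\beta/d}$. It equals $\epsilon^{-\theta}$, where
$$\theta=\max\{1,\beta(d+1-\beta)/d\}=d_e+1.$$
Therefore
$$\Psi_T(f)=\tilde\Theta\big(T^{(d_e+1)/(d_e+2)}\big),\qquad J_f\big(T^{-1/(d+2)}\big)\asymp T^{(d_z+1)/(d+2)}.$$
The function $f$ is $\ell$-doubling for large $T$, so (3) gives the upper bound. The same argument applies uniformly on $[f]$. Corollary 1 gives the lower bound. ∎
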